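# Exponential Lower Bounds for Safe Policy Optimization with Metric-mismatched Projections

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the cost of reaching the stationary points targeted by projection-based safe reinforcement learning. The SPACE algorithm follows a natural gradient step with either a KL-divergence or a 2-norm projection, and an inverse-quadratic rate has been stated for both. We show that no algorithm achieves a dimension-free rate for the 2-norm notion of stationarity. The result concerns smooth nonconvex objectives on a bounded convex region with interior, a known constant Fisher matrix, and one linear cost constraint whose normal is not an eigenvector of that matrix. Once the tolerance is below a constant multiple of this mismatch, every randomized algorithm needs a number of queries exponential in the dimension. The exponent is optimal up to a constant factor, and so is the threshold for the worst constraint direction. The constants depend only on the condition number and the radii of the region.

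## 1. Introduction

Projection-based methods for safe reinforcement learning (RL) improve the reward by a natural gradient step and then project onto the constraints. The step uses the Fisher metric. The projection uses either the same metric (the KL-divergence projection) or the Euclidean one (the 2-norm projection). SPACE (Yang et al., 2021) applies this scheme to a cost constraint and a region around a baseline policy. Each projection has its own notion of an $\epsilon$-first order stationary point ($\epsilon$-FOSP), and Theorem 5.1 of that paper states that $\mathcal O(\epsilon^{-2})$ iterations suffice for both. We ask what rate is possible for the 2-norm notion.

A 2-norm FOSP solves a variational inequality for the field $A\nabla f$, where $f$ is the negative reward and $A$ is determined by the Fisher matrix. General variational inequalities are exponentially hard, but this field is far from general. On the boundary of a single linear constraint it is, up to a fixed linear map, a gradient in *every coordinate but one*. Known hard instances do not have this structure.

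We show that one coordinate is enough, using a construction in three steps. The first builds a known planar field and a valley that can circle the origin forever without creating a zero. The second places successive laps of the valley at hidden positions in the remaining dimensions, using only a potential. The third obtains the one non-gradient coordinate from the mismatch between the two metrics.

We make two contributions, both under Assumption 1 below: a smooth nonconvex $f$ on $\mathbb R^n$, a constant matrix $A$, and one linear cost constraint with unit normal $c$.

**(1)** Let $\sigma$ be the length of the component of $Ac$ orthogonal to $c$. For $n\ge5$ and $\epsilon\le a\sigma$, every randomized algorithm needs $(a/\epsilon)^{(n-4)/4}$ queries, where $a>0$ does not depend on $n$ or $\sigma$. Conversely, $\mathcal O(1/\epsilon)^n$ queries always suffice. For the worst $c$, $\mathcal O(\epsilon^{-2})$ queries suffice once $\epsilon$ exceeds a constant multiple of $\sigma$.

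**(2)** We give an instance on which the 2-norm iteration needs $n-3$ steps at a fixed accuracy, even when its step sizes are chosen with full knowledge of $f$. The 2-norm guarantee therefore fails as a dimension-free statement. We also transfer the query bound to a constrained MDP with low-variance Gaussian policies, and to two-player games in which one player has a scalar action.

## 2. Related Work

**Mismatched projections.** It is classical that a scaled gradient step followed by a Euclidean projection need not descend. Two-metric methods avoid this by decoupling the scaling from the active constraints (Gafni & Bertsekas, 1984), and such variants have complexity guarantees under bound constraints (Xie & Wright, 2021; Wu & Xie, 2024). In RL, Thomas et al. (2013) argued for projecting in the Fisher metric, and Yang et al. (2020) showed that the two projections have different stationary points. These works analyze particular iterations. We bound all algorithms.

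**Query lower bounds for fixed points.** We take the idea of hiding a zero at the end of a long path from Hirsch et al. (1989). Babichenko (2016) treated randomized algorithms, and Rubinstein (2016) the Euclidean norm. These constructions are free to prescribe every coordinate of the field. Our argument that the path is discovered one piece at a time follows the standard pattern for random hard functions (e.g., Carmon et al., 2020).

**Fields with gradient structure.** Min-max optimization needs exponentially many queries with coupled constraints (Daskalakis et al., 2021) and with product constraints (Bernasconi et al., 2026). The latter bound is $2^{n^{\Omega(1)}}$ at inverse-polynomial accuracy, with both players high-dimensional. Anagnostides et al. (2026) locate a tractability threshold for performative prediction by adding a small multiple of an arbitrary hard field. We use a similar damping, but our non-gradient term acts on one coordinate, depends on two, and is known to the algorithm. We are not aware of an earlier exponential lower bound for such fields.

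## 3. Problem Formulation

Let $\mathbb B(r)$ be the closed Euclidean ball of radius $r$ about the origin. The cost constraint set is $\mathcal C_1$, the region around the baseline is $\mathcal C_2$, and $\mathcal C=\mathcal C_1\cap\mathcal C_2$. Fix $\kappa,R\ge1$.

**Assumption 1.**

- (1.1) $f\in C^2(\mathbb R^n)$, with $\|\nabla^2f\|\le1$ everywhere and $\|\nabla f\|\le1$ on $\mathbb B(2R)$.
- (1.2) $\mathcal C_1=\{\theta\in\mathbb B(R):c^T\theta\le0\}$ for a unit vector $c$. The set $\mathcal C_2$ is compact and convex, with $\mathbb B(1)\subseteq\mathcal C_2\subseteq\mathbb B(R)$.
- (1.3) $A$ is a constant symmetric matrix with $I\preceq A\preceq\kappa I$.

This is a special case of the assumptions of Yang et al. (2021), with $L=G=1$ and $H=2R$. A point $\theta\in\mathcal C$ is an **$\epsilon$-FOSP** if
$$\langle A\nabla f(\theta),\theta-\theta'\rangle\le\epsilon\qquad\text{for all }\theta'\in\mathcal C.\tag{1}$$

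The KL-divergence notion is the case $A=I$. For the 2-norm notion, Yang et al. (2021) use the Fisher matrix $F$ in their definition and $F^{-1}$ in their proof. Since $A$ is arbitrary, we cover both after normalization.

An algorithm knows $A$, $\mathcal C_1$ and $\mathcal C_2$, and has unlimited computation. A query at any point of $\mathbb R^n$ returns $f$, $\nabla f$ and $\nabla^2f$ there. Let $Q(\epsilon)$ be the least number of queries with which a randomized algorithm finds an $\epsilon$-FOSP with probability at least $1/2$, for every $f$ satisfying (1.1).

Let $P$ be the orthogonal projection onto $T=c^\perp$. Define the **mismatch** and its largest possible value:
$$\sigma=\|PAc\|,\qquad \sigma_*=\tfrac12\big(\lambda_{\max}(A)-\lambda_{\min}(A)\big).$$
We have $\sigma=0$ exactly when $c$ is an eigenvector of $A$. Also $\sigma\le\sigma_*\le\kappa$, and $\sigma=\sigma_*$ when $c$ is the normalized sum of orthonormal eigenvectors for the two extreme eigenvalues.

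## 4. The Hard Instance

**Step 1: a valley in the plane.** Write $u=r(\cos s,\sin s)$, where $s\in\mathbb R$ is not reduced modulo $2\pi$. We call $(s,r)$ a *lift* of $u$. Let $e_r,e_s$ be the polar unit vectors. For a function $\Psi(s,r)$, put $\nabla\Psi=\Psi_re_r+r^{-1}\Psi_se_s$. Fix three smooth functions:

- $b$ is supported in $[4,8]$ with $|b|\le20$. It is nonnegative for $r\le5.5$, equals $20$ on $[5,5.25]$, and equals $-20$ on $[5.75,6.25]$.
- $\chi=0$ for $s\le-\pi/2$, $\chi'>0$ on $(-\pi/2,\pi)$, and $\chi=1$ for $s\ge\pi$.
- $\mu$ is nondecreasing, with $\mu=2$ for $s\le\pi/4$ and $\mu=6$ for $s\ge\pi/2$.

With $u_*=(2,0)$ and $\beta(q)=\max(0,1-q^2)^3$, define
$$Z(u)=u-u_*+\frac{b(r)}r e_s,\qquad \Psi(s,r)=-K\chi(s)\,\beta(r-\mu(s)).$$
The valley $\Psi$ is supported in the strip $\Omega=\{(s,r):s\ge-\pi/2,\ |r-\mu(s)|\le1\}$.

**Lemma 4.1 (Planar field).** *There are absolute constants $K,a_0>0$ such that:*

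*(a) $\|Z(u)\|\ge\min\{\|u-u_*\|,2\}$ for all $u$.*

*(b) $Z=\nabla\psi+g\,e_1$, where $e_1=(1,0)$ and both $g$ and $\psi-\frac12\|u-u_*\|^2$ are smooth and bounded, with bounded derivatives of every order.*

*(c) $\|Z+\nabla\Psi\|\ge a_0$ on $\Omega$.*

*Proof.* See Appendix A. ∎

**Remarks.** The valley first covers the only zero of $Z$, then moves out to radius $6$ and circles there. Inside it, the radial force vanishes only near the floor and near the inner rim. The term $b$ pushes in opposite angular directions at these two places, so neither contains a zero.

**Step 2: hiding the laps.** Choose a width $\delta>0$ and *waypoints* $v_0=0$ and $v_1,\dots,v_N\in\mathbb B(\nu)\subset\mathbb R^m$. *Lap $j$* is the interval $[2\pi(j-1)-\pi/2,\ 2\pi j-\pi/2)$. Fix a smooth nondecreasing $\alpha$ with $\alpha=0$ on $(-\infty,\pi/2]$ and $\alpha=1$ on $[\pi,\infty)$, and let
$$\Gamma(s)=\sum_{j=1}^N\alpha\big(s-2\pi(j-1)\big)(v_j-v_{j-1}).$$
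During lap $j$, $\Gamma$ moves along the segment $[v_{j-1},v_j]$. It equals $0$ for $s\le\pi/2$ and $v_N$ for $s\ge s_N:=2\pi N-\pi$. Let $\omega$ be a translate of a fixed smooth step, equal to $1$ for $s\le s_N$ and to $0$ for $s\ge s_N+1$. For $z=(u,x)\in\mathbb R^2\times\mathbb R^m$, define
$$h(z)=\sum_{\text{lifts }(s,r)\text{ of }u}\omega(s)\,\Psi(s,r)\,\beta\big(\|x-\Gamma(s)\|/\delta\big),$$
$$\Phi(z)=\psi(u)+\tfrac12\|x\|^2+\sqrt{\delta^2+\|x\|^2}+h(z),\qquad V=\nabla\Phi+g(u)\,e_1.$$
We set $h=0$ at $u=0$. Only $h$ depends on the waypoints. We call the waypoints *separated* if
$$D_{ij}(\lambda):=(1-\lambda)(v_{i-1}-v_{j-1})+\lambda(v_i-v_j)$$
has norm greater than $2\delta$ for all $1\le i<j\le N$ and $\lambda\in[0,1]$.

**Lemma 4.2 (Hidden zero).** *There are absolute constants $a_1,\nu\in(0,1/4]$ and $\delta_0\in(0,\nu/6)$ such that the following hold for $\delta\le\delta_0$ and separated waypoints. The implied constants are absolute.*

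*(a) $\Phi\in C^2$, $\|\nabla\Phi(z)\|\le\|z\|+\mathcal O(1/\delta)$, and $\|\nabla^2\Phi\|=\mathcal O(1/\delta^2)$.*

*(b) If $\|V(u,x)\|\le a_1$, then $\|x-v_N\|\le\delta$.*

*(c) Let $\rho=1/(32\kappa)$ and let $S$ be symmetric with $I\preceq S\preceq\kappa I$. For every $\xi\in\mathbb R^{m+2}$,*
$$\max_{\|\xi'\|\le1}\langle SV(\xi/\rho),\xi-\xi'\rangle\ge\min\{4,\tfrac12\|V(\xi/\rho)\|\}.$$

*Proof.* See Appendix B. ∎

**Step 3: using the mismatch.** Suppose $\sigma>0$, and let $m=n-3$. Let $A_T$ be the restriction of $PA$ to $T$, so that $I\preceq A_T\preceq\kappa I$. Put $w=A_T^{-1}PAc$. Then $\|w\|\ge\sigma/\kappa$.

Choose orthonormal coordinates $T\cong\mathbb R^2\times\mathbb R^m$ with $e_1=w/\|w\|$. Write $\theta=\xi+tc$ with $\xi\in T$, and put $z=(u,x)=\xi/\rho$. The objective is
$$f(\theta)=-\tfrac12\langle A^{-1}c,\theta\rangle+\zeta\rho\,\Phi(z)+\frac{\zeta}{\|w\|}\,g(u)\sin t.\tag{2}$$

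**Lemma 4.3 (Embedding).** *There is $a_2=a_2(\kappa,R)>0$ with the following property. Let $\delta\le\delta_0$, $\delta^2\le\sigma$ and $\zeta=a_2\delta^2$, and let the waypoints be separated. Then $f$ satisfies (1.1), and every $(a_1\zeta/2)$-FOSP has $\|x-v_N\|\le\delta$.*

*Proof.* See Appendix C. ∎

**Remarks.** The first term of (2) presses the policy against the constraint. The last term vanishes on the constraint boundary, but $A$ turns its normal derivative into the tangential term $g\,e_1$. Since this term does not involve $\delta$, the mismatch limits the accuracy at which the construction works, but not how thin the hidden laps can be.

## 5. A Theoretical Analysis of the Query Complexity

**Theorem 5.1 (Lower Bound).** *There is $a=a(\kappa,R)\in(0,1/2]$ such that, under Assumption 1, for all $n\ge5$ and $0<\epsilon\le a\sigma$,*
$$Q(\epsilon)\ge(a/\epsilon)^{(n-4)/4}.$$

*Proof.* See Appendix D. ∎

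**Theorem 5.2 (Upper Bounds).** *Under Assumption 1, deterministic algorithms that use only gradients achieve:*

*(a) $Q(\epsilon)\le(1+4\kappa R^2/\epsilon)^n$ for all $\epsilon>0$.*

*(b) $Q(\epsilon)\le\lceil128\kappa^2R^3/\epsilon^2\rceil$ for all $\epsilon>0$ with $\epsilon\ge4R\sigma_*$.*

*Proof.* See Appendix E. ∎

Three observations follow, for fixed $\kappa$ and $R$.

**(1)** The exponent has the right order. For $\epsilon\le\min\{a\sigma,a^2\}$, we have $\log Q(\epsilon)=\Theta(n\log(1/\epsilon))$. In particular, $Q=2^{\Theta(n)}$ at a sufficiently small constant accuracy.

**(2)** The threshold has the right order for the worst constraint direction, where $\sigma=\sigma_*$. The complexity is $\mathcal O(\epsilon^{-2})$ at $\epsilon=4R\sigma$ and already $\Omega(1/\epsilon)^{(n-4)/4}$ at $\epsilon=a\sigma$. This holds however close $A$ is to the identity.

**(3)** The two projections are exponentially separated. The KL-divergence notion has $\sigma_*=0$ whatever the Fisher matrix is, so part (b) applies to it at every accuracy.

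**Comparison to Yang et al. (2021).** Theorem 5.1 rules out their 2-norm rate for every method that learns about $f$ through queries, including SPACE with any step-size rule based on such queries. Their theorem, however, only asserts that suitable step sizes *exist*. We address that reading next.

## 6. Consequences

**Arbitrary step sizes.** Let $\Pi$ denote Euclidean projection. The iteration analyzed by Yang et al. (2021) is
$$\theta^{k+1}=\Pi_{\mathcal C_1}\Pi_{\mathcal C_2}\big(\theta^k-\eta^kF^{-1}\nabla f(\theta^k)\big),\tag{3}$$
with the projections taken in either order.

**Proposition 6.1.** *There is an absolute constant $\epsilon_0>0$ such that, for every $n\ge5$, some instance of Assumption 1 with $\kappa=2$ and $R=1$ has the following property. Let $F\in\{A,A^{-1}\}$ and $\theta^0=0$. For every real sequence $\{\eta^k\}$, no iterate $\theta^k$ of (3) with $k<n-3$ is an $\epsilon_0$-FOSP.*

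Hence no bound on the number of iterations can depend only on $\epsilon$, $L$, $G$, $H$ and the extreme eigenvalues of $F$.

**A constrained MDP.** Take one state, actions $y\in\mathbb R^n$, discount $\gamma$, reward $-(1-\gamma)f(y)$, cost $(1-\gamma)c^Ty$, and cost threshold $0$. The policies are $\pi_\theta=\mathcal N(\theta,\tau^2A)$, so $A=\tau^{-2}F^{-1}$. The baseline is the unsafe policy $\pi_c$. Let $\mathcal C_2$ be the set of $\theta$ whose discounted KL-divergence from the baseline is at most $2/(\tau^2(1-\gamma))$.

**Corollary 6.2.** *Let $A$ satisfy (1.3), and let $n\ge5$, $R=1+2\sqrt\kappa$, $0<\epsilon\le a\sigma$ and $0<\tau\le\epsilon/(4R\kappa^{3/2}\sqrt n)$. Suppose a learner finds an $(\epsilon/2)$-FOSP of the negative expected return with probability at least $1/2$, for every $f$ satisfying (1.1). Then it needs at least $(a/\epsilon)^{(n-4)/4}$ environment steps in the worst case.*

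**Games with a scalar player.** Consider two players who minimize $\ell_1$ and $\ell_2$ over $[-1,1]$ and the unit ball of $\mathbb R^{d-1}$, respectively.

**Corollary 6.3.** *There is an absolute constant $a'>0$ such that the following holds for $d\ge4$ and $0<\epsilon\le a'$. A randomized algorithm needs $(a'/\epsilon)^{(d-3)/4}$ queries to find, with probability $1/2$, a point where neither player can reduce their linearized loss by more than $\epsilon/2$. This holds even if both losses have gradient and Hessian norms at most $1$ on the domain, and $\ell_1-\ell_2$ is a known function of two coordinates whose first two derivatives are $\mathcal O(\epsilon)$.*

The three proofs are in Appendix F.

## 7. Conclusion

With a constant Fisher matrix and one linear constraint, stationarity under the 2-norm projection is exponentially hard once the tolerance falls below a constant multiple of the mismatch. Stationarity under the KL-divergence projection has no such barrier.

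The results have limits. They are worst-case statements about nonconvex objectives and do not contradict the reported experiments. The coefficient of $n$ in the exponent is determined only between $1/4$ and $1$. The threshold is matched only when $\sigma$ is comparable to $\sigma_*$. Finally, Theorem 5.2(b) projects exactly onto $\mathcal C$, so it does not verify the KL-divergence guarantee for the sequential projections of SPACE.

# Supplementary Material

**Outline.** Appendices A–C prove the three lemmas of Section 4. Appendices D and E prove the lower and upper bounds, and Appendix F proves the results of Section 6.

## A. Proof of the Planar Field in Lemma 4.1

**(a)** For $r\le4$ we have $Z=u-u_*$. For $r\ge4$ the radial component of $Z$ is $r-2\cos s\ge2$.

**(b)** The field $\tilde Z=Z-(u-u_*)$ is smooth and compactly supported. Let $J(u)=\int_{-\infty}^{u_2}\tilde Z_2(u_1,t)\,dt$, which is bounded together with each of its derivatives. Take $\psi=\frac12\|u-u_*\|^2+J$ and $g=\tilde Z_1-\partial_1J$.

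**(c)** Put $q=r-\mu(s)\in[-1,1]$, and note that $1\le r\le7$ on $\Omega$. At a zero of $Z+\nabla\Psi$, the radial component gives
$$r-2\cos s=K\chi(s)\beta'(q).\tag{4}$$
Multiplying the angular component by $r$ and substituting (4) gives
$$E:=2r\sin s+b(r)+\mu'(s)(r-2\cos s)-K\chi'(s)\beta(q)=0.\tag{5}$$

If $s\le-\pi/4$, then $\mu'=0$ and $r\le3$, so $E\le2r\sin s<0$.

Now let $s\ge-\pi/4$. Then $\chi(s)\ge\chi(-\pi/4)>0$, so (4) gives $6|q|(1-q^2)^2=\mathcal O(1/K)$. Thus either $|q|=\mathcal O(1/K)$, or $1-q^2=\mathcal O(K^{-1/2})$ and $\beta(q)=\mathcal O(K^{-3/2})$. For large $K$ this leaves three cases.

*Floor: $|q|\le0.1$, so $\beta(q)\ge1/2$.*

- For $s\in[-\pi/4,\pi/2]$, $\chi'$ is bounded below by a positive constant, and the first three terms of $E$ are bounded independently of $K$. So $E<0$ for large $K$.
- For $s\ge\pi/2$, we have $\mu'=0$ and $b(r)=-20$. So $E\le14-20<0$.

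*Outer rim: $q\ge0.9$.* Here $r\ge2.9$ and $\beta'(q)\le0$, contradicting (4).

*Inner rim: $q\le-0.9$ and $K\chi'(s)\beta(q)\le1$.* Here $\beta'(q)\ge0$, so (4) gives $r\ge2\cos s$.

- For $|s|\le\pi/4$, this contradicts $r\le1.1<\sqrt2$.
- For $s\in[\pi/4,\pi/2]$, we have $r\le5.1$ and hence $b(r)\ge0$. So $E\ge\sqrt2-1>0$.
- For $s\ge\pi/2$, we have $r\in[5,5.1]$. So $E\ge-14+20-1>0$.

Fix such a $K$. The field $Z+\nabla\Psi$ is continuous, has no zero on the closed strip $\Omega$, and is $2\pi$-periodic for $s\ge\pi$. Compactness gives $a_0$. ∎

## B. Proof of the Hidden Zero in Lemma 4.2

We first record three facts about the fixed function $\Psi$.

- **(F1)** $\|\nabla\Psi\|\le M$ for an absolute constant $M$.
- **(F2)** There is $c_1>0$ such that $\|\nabla\Psi\|\ge1/8$ implies $|\Psi|\ge c_1$. Indeed, $\Psi\le0$ is $C^1$, so its gradient vanishes wherever it does. Compactness and periodicity give $c_1$.
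- **(F3)** If $\|u-u_*\|\le1/4$, then $u$ has exactly one lift in $\Omega$, and this lift has $|s|<\pi/4$ and $\Gamma(s)=0$. Later lifts have $\mu=6$ while $r\le9/4$, and earlier lifts have $s<-\pi/2$.

Call a lift of $u$ *active* at $(u,x)$ if it lies in $\Omega$, has $s\le s_N+1$, and satisfies $\|x-\Gamma(s)\|\le\delta$. These conditions are closed, so the terms of $h$ from inactive lifts vanish near $(u,x)$. Active lifts lie in laps $1,\dots,N$. For lifts of the same $u$ in laps $i<j$, the values of $\Gamma$ differ by $D_{ij}(\lambda)$ for some $\lambda\in[0,1]$. By separation, at most one lift is active.

**(a)** The function $y\mapsto\max(0,1-\|y\|^2)^3$ is $C^2$, with gradient and Hessian bounded independently of $m$. The first two derivatives of $\Gamma$, $\omega$, $\Psi$, and of the polar coordinates on $1\le r\le7$, are bounded by absolute constants. Since only one term is active, $\|\nabla h\|=\mathcal O(1/\delta)$ and $\|\nabla^2h\|=\mathcal O(1/\delta^2)$. The square-root term has gradient norm at most $1$ and Hessian norm at most $1/\delta$. Lemma 4.1(b) handles $\psi$.

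**(b)** Let $p(x)=x+x/\sqrt{\delta^2+\|x\|^2}$, so that
$$V=(V_u,V_x)=\big(Z(u)+\nabla_uh,\ p(x)+\nabla_xh\big).$$
Suppose $\|V\|\le a_1\le1/4$.

If no lift is active, then $V=(Z,p)$. Lemma 4.1(a) gives $\|u-u_*\|\le1/4$, and $\|p\|\le1/4$ gives $\|x\|<\delta$. The lift in (F3) is then active, a contradiction.

So exactly one lift $(s,r)$ is active. If $s\ge s_N$, then $\Gamma(s)=v_N$ and we are done. Suppose $s<s_N$, so that $\omega=1$ nearby. Put $y=(x-\Gamma(s))/\delta$ and $B=(1-\|y\|^2)^3$. Differentiating $h=\Psi B$ gives
$$\nabla_xh=\frac{6|\Psi|}{\delta}B^{2/3}y,\qquad \nabla_uh=B\,\nabla\Psi-\langle\nabla_xh,\Gamma'(s)\rangle\,\frac{e_s}r.\tag{6}$$

Since $\|x\|\le\nu+\delta\le1$, we have $\|p\|\le2$, and therefore $\|\nabla_xh\|=\|V_x-p\|\le3$. Also $\|\Gamma'\|=\mathcal O(\nu)$. Choosing $a_1$ and $\nu$ small, the second identity in (6) yields
$$\|Z+B\nabla\Psi\|\le a_1+\mathcal O(\nu)\le\min\{1/8,\ a_0/4\}.\tag{7}$$

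We next show that $y$ is small.

*Case $\|u-u_*\|\le1/4$.* By (F3), $x=\delta y$. Both $p(x)$ and $\nabla_xh$ are nonnegative multiples of $y$, and $\|p(x)\|\ge\|y\|/\sqrt2$. Hence $\|y\|\le\sqrt2\,a_1$.

*Case $\|u-u_*\|>1/4$.* Here $\|Z\|\ge1/4$, so (7) gives $B\|\nabla\Psi\|\ge1/8$. By (F1) and (F2), $B\ge1/(8M)$ and $|\Psi|\ge c_1$. The first identity in (6), with $\|\nabla_xh\|\le3$, now gives $\|y\|=\mathcal O(\delta)$.

Choose $a_1$ and $\delta_0$ small enough that $1-B\le3\|y\|^2\le a_0/(4M)$ in both cases. Then (7) gives $\|Z+\nabla\Psi\|\le a_0/2$, contradicting Lemma 4.1(c).

**(c)** Let $z=\xi/\rho$. If $\|\xi\|\ge1/2$, then $\|z\|\ge16\kappa$. The support of $h$ lies in $\{\|u\|\le7,\ \|x\|\le1\}$, so $h$ vanishes near $z$ and $\|V(z)-z\|\le2+5+1=8$. With $\xi'=0$,
$$\langle SV(z),\xi\rangle\ge\rho\|z\|\,(\|z\|-8\kappa)\ge4.$$
If $\|\xi\|<1/2$, take $\xi'=\xi-SV/(2\|SV\|)$, or $\xi'=\xi$ when $V=0$. The inner product is $\|SV\|/2\ge\|V\|/2$. ∎

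## C. Proof of the Embedding in Lemma 4.3

In this section, implied constants depend only on $\kappa$ and $R$. The hypotheses give $\zeta/\delta^2=a_2$, $\zeta/\delta\le a_2$ and $\zeta/\|w\|\le\kappa a_2$. Differentiating (2),
$$\nabla f=-\tfrac12A^{-1}c+\zeta\nabla\Phi(z)+\frac{\zeta}{\|w\|}\Big(g(u)\cos t\;c+\frac{\sin t}{\rho}\nabla g(u)\Big),$$
where $\nabla\Phi$ and $\nabla g$ lie in $T$. By Lemmas 4.1(b) and 4.2(a), $\|\nabla^2f\|=\mathcal O(a_2)$ everywhere and $\|\nabla f\|\le\frac12+\mathcal O(a_2)$ on $\mathbb B(2R)$. So (1.1) holds for small $a_2$.

Let $\theta\in\mathcal C$, so that $t\le0$ and $\|\xi\|\le R$. We use $Pc=0$, $PAc=\|w\|A_Te_1$, and $|\sin t|,|1-\cos t|\le|t|$ to obtain
$$\langle A\nabla f,c\rangle=-\tfrac12+\mathcal O(a_2),\qquad \|PA\nabla f-\zeta A_TV(z)\|=\mathcal O(a_2|t|).$$
Every $\xi'\in T$ with $\|\xi'\|\le1$ belongs to $\mathcal C$. For such $\xi'$ and small $a_2$,
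$$\begin{aligned}\langle A\nabla f,\theta-\xi'\rangle&=t\langle A\nabla f,c\rangle+\langle PA\nabla f,\xi-\xi'\rangle\\&\ge|t|\big(\tfrac12-\mathcal O(a_2)\big)+\zeta\langle A_TV(z),\xi-\xi'\rangle\\&\ge\zeta\langle A_TV(z),\xi-\xi'\rangle.\end{aligned}$$

If $\theta$ is an $(a_1\zeta/2)$-FOSP, Lemma 4.2(c) with $S=A_T$ gives $\min\{4,\|V(z)\|/2\}\le a_1/2$. Hence $\|V(z)\|\le a_1$, and Lemma 4.2(b) applies. ∎

## D. Proof of the Lower Bound in Theorem 5.1

Define $\delta$ by $\epsilon=a_1a_2\delta^2/2$. For small $a$, the inequalities $\epsilon\le a\sigma\le a\kappa$ imply $\delta^2\le\sigma$ and $\delta\le\delta_0$, so Lemma 4.3 applies. Set
$$p_0=27(9\delta/\nu)^{m-1},\qquad N=\lfloor(4p_0)^{-1/2}\rfloor.$$
The last paragraph of the proof shows that $N\ge2$ for small $a$. Draw $v_1,\dots,v_N$ independently and uniformly from $\mathbb B(\nu)$.

**A small-ball estimate.** Let $D(\lambda)$ be a random vector that is $4\nu$-Lipschitz in $\lambda\in[0,1]$. Suppose that, for each $\lambda$, it has the form $c'v_j+Y$ for some $j\ge1$, where $c'$ is a constant with $|c'|\ge1/3$ and $Y$ is independent of $v_j$. Then
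$$\Pr\big[\min_\lambda\|D(\lambda)\|\le2\delta\big]\le p_0.\tag{8}$$
To see this, take a grid of at most $3\nu/\delta$ points such that every $\lambda$ is within $\delta/(4\nu)$ of one. The event implies $\|D\|\le3\delta$ at a grid point. Given $Y$, this confines $v_j$ to a ball of radius $9\delta$, which has probability at most $(9\delta/\nu)^m$. A union bound gives (8).

**Separation.** If $\lambda\ge1/3$, the coefficient of $v_j$ in $D_{ij}(\lambda)$ is $-\lambda$. If $\lambda<1/3$, the coefficient of $v_{j-1}$ is $\lambda-1$ or $2\lambda-1$, and $j-1\ge1$. So (8) applies, and the waypoints fail to be separated with probability at most $N^2p_0/2\le1/8$.

**Queries.** Consider an algorithm making at most $N-2$ queries. Pad it to exactly $N-2$, and count its output as query $N-1$. Let $f^{(k)}$ be the function (2) with waypoints $(v_0,\dots,v_k,v_k,\dots,v_k)$.

Run a simulation in which query $k$ is answered using $f^{(k)}$. The $x$-part $x_k$ of query $k$ then depends only on the random seed and on $v_1,\dots,v_{k-1}$. Call the simulation *bad* if
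$$\operatorname{dist}(x_k,[v_{j-1},v_j])\le\delta\quad\text{for some }1\le k<j\le N.$$
For each such pair, $v_{j-1}$ and $v_j$ are independent of $x_k$. Apply (8) to $x_k-(1-\lambda)v_{j-1}-\lambda v_j$. The simulation is bad with probability at most $N^2p_0/2\le1/8$.

Suppose it is not bad. Then $x_k$ is farther than $\delta$ from every segment with $j>k$, and in particular from $v_k$. All terms from laps after $k$ therefore vanish near query $k$, in both $f$ and $f^{(k)}$, and the other terms agree. So the two functions coincide near query $k$.

By induction, the simulation is the true run on $f$. Its output has $\|x_{N-1}-v_N\|>\delta$. If the waypoints are separated, Lemma 4.3 shows that this output is not an $\epsilon$-FOSP.

Conditioned on separation, the algorithm thus succeeds with probability at most $(1/8)/(7/8)=1/7$. Hence it succeeds with probability at most $1/7$ on some $f$ satisfying (1.1), and $Q(\epsilon)\ge N-1$.

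**Counting.** Since $m-1=n-4$,
$$N-1\ge\tfrac1{11}(a_3/\epsilon)^{(n-4)/4}-2,\qquad a_3=\nu^2a_1a_2/162.$$
Require $a\le a_3/(33^4\kappa)$, and put $X=(a\kappa/\epsilon)^{(n-4)/4}\ge1$. As $n\ge5$, we get $N-1\ge3X-2\ge X\ge(a/\epsilon)^{(n-4)/4}$. ∎

## E. Proof of the Upper Bounds in Theorem 5.2

**(a)** Let $r_0=\epsilon/(2\kappa R)$. Query $\nabla f$ on a maximal $r_0$-separated subset of $\mathcal C$, which has at most $(1+2R/r_0)^n$ points. The open balls of radius $r_0$ about these points cover $\mathcal C$. A partition of unity gives a known continuous field $\hat G$ with $\|\hat G-\nabla f\|\le r_0$ on $\mathcal C$.

By Brouwer's theorem, $\theta\mapsto\Pi_{\mathcal C}(\theta-A\hat G(\theta))$ has a fixed point, and selecting one needs no further queries. It satisfies $\langle A\hat G(\theta),\theta-\theta'\rangle\le0$ for all $\theta'\in\mathcal C$. So the left side of (1) is at most $2R\kappa r_0=\epsilon$.

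**(b)** Run $\theta^{k+1}=\Pi_{\mathcal C}(\theta^k-\nabla f(\theta^k))$ from $\theta^0=0$ for $k_0=\lceil128\kappa^2R^3/\epsilon^2\rceil$ steps. A step of length $l$ decreases $f$ by at least $l^2/2$, and the total decrease is at most $R$. So the shortest step has $l\le\sqrt{2R/k_0}$. Output its endpoint $\theta$.

The optimality condition for the projection and the Lipschitz bound on $\nabla f$ give $\langle\nabla f(\theta),\theta-\theta'\rangle\le4Rl$ for all $\theta'\in\mathcal C$. Write $A=\bar\lambda I+A'$ with $0<\bar\lambda\le\kappa$ and $\|A'\|=\sigma_*$. The left side of (1) is then at most $4\kappa Rl+2R\sigma_*\le\epsilon$. ∎

## F. Proofs of the Consequences in Section 6

**Proposition 6.1.** Take
$$A=\begin{pmatrix}3/2&1/2\\1/2&3/2\end{pmatrix}\oplus I_{n-2},\qquad c=(1,0,\dots,0),\qquad\mathcal C_2=\mathbb B(1).$$
Then $\sigma=1/2$ and $w$ points along the second coordinate, so we may use the coordinates $\theta=(t,\rho u,\rho x)$. Let $\delta=\delta_0$ and $N=m=n-3$, and let $v_1,\dots,v_N$ be orthogonal vectors of norm $\nu$. The coefficient calculation in Appendix D gives $\|D_{ij}\|\ge\nu/3>2\delta$, so the waypoints are separated. Put $\epsilon_0=a_1a_2\delta_0^2/2$.

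Let $E_k=\{\theta:x\in\operatorname{span}(v_1,\dots,v_k)\}$. At a point of $E_k$, the vector $x$ is at distance at least $\nu/\sqrt2>\delta$ from every segment $[v_{j-1},v_j]$ with $j\ge k+2$. By (2) and the definition of $h$, the gradient of $f$ there lies in $E_{k+1}$.

Both $A$ and $A^{-1}$ preserve $E_{k+1}$. So do the two projections, because $\mathcal C_1$ and $\mathcal C_2$ are invariant under the orthogonal reflection fixing $E_{k+1}$. By induction, $\theta^k\in E_k$. For $k<N$ this gives $\|x-v_N\|\ge\nu>\delta$, and Lemma 4.3 completes the proof. ∎

**Corollary 6.2.** The expected cost of $\pi_\theta$ is $c^T\theta$. The region around the baseline is $\{\theta:(\theta-c)^TA^{-1}(\theta-c)\le4\}$, which contains $\mathbb B(1)$ and lies in $\mathbb B(R)$.

The negative return is $f_\tau(\theta)=\mathbb E f(\theta+\tau A^{1/2}Y)$, with $Y$ standard Gaussian. By (1.1), $\|\nabla f_\tau-\nabla f\|\le\tau\sqrt{\kappa n}$. Replacing $f_\tau$ by $f$ therefore changes the left side of (1) by at most $2R\kappa\tau\sqrt{\kappa n}\le\epsilon/2$. So an $(\epsilon/2)$-FOSP of $f_\tau$ is an $\epsilon$-FOSP of $f$. One query to $f$ simulates one environment step, and Theorem 5.1 applies. ∎

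**Corollary 6.3.** Put $m=d-2$, $\rho=1/32$ and $z=(u,x)=\xi/\rho$. Player 1 controls $\xi_1$. Define
$$\ell_2=\zeta\rho\,\Phi(z),\qquad\ell_1=\ell_2+\zeta\rho\int_0^{u_1}g(t,u_2)\,dt.$$
Take $\zeta=2\epsilon/a_1=a_2\delta^2$, with $a_2$ a small absolute constant. For small $a'$ we have $\delta\le\delta_0$. For separated waypoints, the stated derivative bounds follow from Lemmas 4.1(b) and 4.2(a).

The players' gradients in their own variables form the field $\zeta V(z)$. At a solution, their linearized improvements sum to at most $\epsilon$. The joint domain contains the unit ball, so Lemma 4.2(c) with $S=I$ and $\kappa=1$, followed by Lemma 4.2(b), gives $\|x-v_N\|\le\delta$.

Appendix D uses only this conclusion and the fact that the waypoints enter through $h$. It therefore applies unchanged, with $m-1=d-3$. ∎
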